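# Skimmer: Locating Changepoints in High-Dimensional Regression Without Reading Most of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changepoint algorithms for high-dimensional regression have become faster by fitting fewer models, but they still read the whole $n\times p$ design matrix. We show that most of it can be left unread, with no increase in the required signal strength. Suppose that the coefficients are $s$-sparse and change $K^*$ times. Under the conditions of the main theorem of Qian, Wang and Zou (2025), our procedure, Skimmer, fits only $K^*+1$ models and attains their localization rate in time $\widetilde O(np/s+ns+(K^*+1)sp)$. For any $1\le u\le s$, raising the first term to $np/u$ lowers the factor $s$ in the localization error to $u$. When $us\le p$, we prove that these costs are optimal, up to logarithmic factors, among all adaptive algorithms. Estimating the coefficients at the usual rate requires $np$ entries up to logarithmic factors, so locating the changes can be polynomially cheaper than estimating the model.

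## 1. Introduction

A regression relationship observed over a long period seldom stays fixed, and changepoint detection seeks the times at which it shifts. With many covariates, computation is a major obstacle. The standard estimator combines optimal partitioning (OP) with a lasso fit on each of $O(n^2)$ intervals (Leonardi and Bühlmann, 2016; Rinaldo et al., 2021).

Qian, Wang and Zou (2025) reduced this cost with Reliever, which shares each fit among many intervals. Write $L=\log(p\vee n)$, and let $\Delta_k$ be the size of the $k$th change. Their main theorem assumes that the segments next to this change have length at least of order $sL(1+\Delta_k^{-2})$. It concludes that OP with Reliever finds the number of changes, locates the $k$th within $O(sL\Delta_k^{-2})$, and estimates the coefficients at the usual sparse rate. With the spacing parameter of that theorem, the method uses order $n/(sL)$ fits.

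Reliever and the other methods in Table 1 read all $np$ entries of the design matrix $X$, which bounds their running time from below. Discarding observations does not help under this signal condition, because in the sparse regime it is already close to the detection boundary (Cho and Li, 2025). We show that a running time well below $np$ is nevertheless possible, and we determine how far below.

*Table 1. Guarantees for changes of size $\Delta\le1$ and spacing $d$, up to constants. Here $1\le u\le s$ and $\Psi=1+\max_k\|\theta_k^*\|_2$, which may be of order $\sqrt s$. The DCDP guarantee assumes bounded $K^*$.*

| Method | Model fits | Entries of $X$ read | Required $d\Delta^2$ | $\Delta^2\times$ error |
|---|---|---|---|---|
| OP with lasso | $O(n^2)$ | $np$ | $sL$ | $sL$ |
| OP with Reliever | $O(n/(sL))$ | $np$ | $sL$ | $sL$ |
| McScan (Cho et al., 2025) | none | $np$ | $\Psi^2sL$ | $\Psi^2sL$ |
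| Refined DCDP (Li et al., 2023) | depends on grid | $np$ | $\gg s^2L^3$ | $O_P(1)$ |
| Skimmer | $K^*+1$ | $\widetilde O(np/u+ns+(K^*+1)sp)$ | $sL$ | $uL$ |

### 1.1 Our Idea

Consider a change whose squared size is spread evenly over $q\le s$ coordinates. If $q=s$, a constant fraction of the rows is needed to see it in any one coordinate, but a random fraction of about $1/s$ of the columns already contains such a coordinate. If $q=1$, every column must be inspected, but a fraction $1/s$ of the rows is enough. In general, a fraction $1/q$ of the columns and $q/s$ of the rows suffice. The product is $1/s$ for every $q$.

Skimmer covers all profiles at once by reading each column at its own random rate. It fits one crude model at the start of each segment, so that large coefficients do not act as noise. It then monitors the correlations between the residuals and the sampled entries, and refits only after a change is found.

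### 1.2 Our Contributions

Theorem 5 strengthens the main theorem of Qian et al. (2025) under the same conditions. The number of fits falls to $K^*+1$, each on $O(sL)$ observations. The same localization rate is reached in time that can be sublinear in the size of the data, and a larger budget improves this rate by a factor of up to $s$. The tuning does not involve the unknown change sizes, which enter their lasso penalty. Their coefficient bound is recovered at an additional cost of $O(np)$.

Theorem 6 gives lower bounds for all algorithms, even those with unlimited computing power. For at most $K\ge2$ changes and $us\le p$, the two theorems identify the cost of localization with error $O(L+uL\Delta_k^{-2})$ as
$$np/u+Ksp,$$
up to logarithmic factors. This covers every $u\in[1,s]$ when $s\le\sqrt p$. To our knowledge, neither a sublinear-time guarantee under this signal condition nor a lower bound of this kind was previously available.

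### 1.3 Related Works

**Comparison with scanning methods.** Cho et al. (2025) introduced the scanning of covariances between covariates and response; see also Cho and Li (2025, 2026). Their methods need no sparsity of the coefficients and run in linear or nearly linear time, but their guarantees deteriorate with $\Psi$. Our statistic is a subsampled version of theirs, computed from residuals. Fitting on an initial window and then monitoring goes back to Chu et al. (1996), and geometric grids of window lengths are common in online detection (see Moen, 2025). Lu et al. (2017) obtain sublinear time for univariate mean changes by discarding observations, which requires surplus signal.

**Comparison with refinement methods.** Our localization step uses the plug-in split of Kaul et al. (2019) and a sparse projection in the spirit of Wang and Samworth (2018). Li et al. (2023) and Xu et al. (2024) obtain the error $O_P(\Delta_k^{-2})$. This is smaller than our best bound by the factor $L$, but their results need all the data, bounded $K^*$, and a signal at least quadratic in $s$.

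**Comparison with partial-observation methods.** Our sampling rates follow the precision sampling of Andoni et al. (2011). Balancing the number of coordinates against the samples per coordinate also appears in bandit clustering (Graf et al., 2025). Regression from partially observed covariates, without changepoints, is studied by Cesa-Bianchi et al. (2011) and Murata and Suzuki (2018). The simplest of our lower bounds averages a divergence over supports, as in Castro (2014). The terms $np/u$ and $Ksp$ need further arguments.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The vector $v_S$ is the restriction of $v$ to $S$. The map $H_q$ keeps the $q$ entries of largest magnitude and sets the others to zero. Intervals consist of integers. We assume $p\vee n\ge3$, so that $L\ge1$, and $\widetilde O$ hides powers of $L$. The constants $c,C$ may change between lines and never depend on $(n,p,s,K^*)$ or on the budget. Arithmetic operations and accesses to entries have unit cost.

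## 2. Methodology

We describe the model and the fitting routine, then the sampling scheme, and finally the procedure.

### 2.1 Changepoint Model and Pilot Fits

The data follow
$$y_i=x_i^\top\theta_k^*+\epsilon_i,\qquad \tau_{k-1}^*<i\le\tau_k^*,\quad k=1,\dots,K^*+1,$$
where $\tau_0^*=0$, $\tau_{K^*+1}^*=n$, and $x_i\in\mathbb R^p$ has covariance $\Sigma$ with $\kappa I\preceq\Sigma\preceq\sigma_x^2I$. Put
$$d_k=\tau_k^*-\tau_{k-1}^*,\qquad \delta_k=\theta_{k+1}^*-\theta_k^*,\qquad \Delta_k=\|\delta_k\|_\Sigma,$$
and $\Delta_0=\Delta_{K^*+1}=\infty$. An interval $I$ is *homogeneous* if it lies within one segment, and $\theta_I$ then denotes its coefficient vector.

Models are fitted by iterative hard thresholding (Blumensath and Davies, 2009), with an enlarged sparsity level as in Jain et al. (2014). Let $\gamma=\kappa/(4\sigma_x^2)$, $\bar s=s+\lceil s/\gamma^2\rceil$ and $m=\lceil C_{\mathsf m}sL\rceil$, where $C_{\mathsf m}\ge1$. One iteration on $I$ is
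$$\Phi_I(\vartheta)=H_{\bar s}\Big(\vartheta+\frac1{\sigma_x^2|I|}\sum_{i\in I}x_i(y_i-x_i^\top\vartheta)\Big).$$
The *pilot* $\vartheta^{[t]}$ results from $\lceil\gamma^{-1}\log(2+2C_\theta\sqrt s)\rceil$ iterations on $(t,t+m]$, started at zero. Here $C_\theta$ bounds the entries of the coefficient vectors.

### 2.2 Random Strides

**Definition 1 (Strides).** A *sampling ratio* is a number $\rho$ with $\rho=1$ or $48L/s\le\rho<1$. Draw $U_1,\dots,U_p$ uniformly on $(0,1)$, independently of each other and of the data. The *stride* $g_j$ is the largest power of two not exceeding $\max(1,U_j/\rho)$. For $|I|\ge g_j$, let $\Gamma_j(I;\vartheta)$ be the average of $x_{ij}(y_i-x_i^\top\vartheta)$ over the multiples $i$ of $g_j$ in $I$.

Note that $1\le g_j\le1/\rho\le s$. A stride $g_j$ multiplies the variance of an average by about $g_j$. We therefore call coordinate $j$ *visible* for a vector $\mu$ if it belongs to
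$$\mathcal V(\mu)=\{j:\mu_j^2/g_j\ge\|\mu\|^2/(4s)\}.$$

**Proposition 2.** *Fix a nonzero $\mu\in\mathbb R^p$ with at most $2s$ nonzero entries, where $s<p$. Each of the following holds with probability at least $1-e^{-6L}$:*

*(i) $\sum_j g_j^{-1}\le4p\rho\log(e/\rho)$;*

*(ii) $\|\mu_{\mathcal V(\mu)}\|^2\ge\rho\|\mu\|^2/8$.*

We apply this to $\mu^{(k)}$, the restriction of $\Sigma\delta_k$ to the support of $\delta_k$. Since $\Delta_k^2=\delta_k^\top\mu^{(k)}$ and $\|\delta_k\|\le\kappa^{-1/2}\Delta_k$, we have
$$\|\mu^{(k)}\|^2\ge\kappa\Delta_k^2,\qquad |(\Sigma\delta_k)_j|\ge\Delta_k\sqrt{\kappa g_j/(4s)}\quad\text{for }j\in\mathcal V(\mu^{(k)}).\tag{1}$$

### 2.3 The Skimmer Procedure

The inputs are $s$, a sampling ratio $\rho$, and constants $C_{\mathsf m}$ and $C_0$. Set $C_1=4\sigma_x^2/\kappa$.

**Step 1 (Sample).** Draw the strides and set $t_0=0$.

**Step 2 (Scan).** In round $k=1,2,\dots$, fit $\vartheta_k=\vartheta^{[t_{k-1}]}$ and put $a=t_{k-1}+m$. The alarm time $t_k$ is the first $t\in(a,n)$ such that, for some column $j$ and some power of two $h\ge g_jL$ dividing $t-a$,
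$$\big|\Gamma_j((t-h,t];\vartheta_k)-\Gamma_j((a,a+h];\vartheta_k)\big|>4C_0\sqrt{g_jL/h}.\tag{2}$$
If there is no such $t$, set $\widehat K=k-1$ and $t_k=n$, and end the scan.

**Step 3 (Localize).** Put $\bar t_k=\lfloor(t_{k-1}+t_k)/2\rfloor$, $T_k=(t_{k-1}+m,\bar t_k]$ and $W_k=(\bar t_k,t_k]$. For each $k\le\widehat K$, choose $(v,\vartheta,b)$ as follows.

- (a) If $\|\vartheta_{k+1}-\vartheta_k\|\ge C_1$, take $v=\vartheta_{k+1}-\vartheta_k$, $\vartheta=(\vartheta_k+\vartheta_{k+1})/2$ and $b=0$.
- (b) Otherwise take $\vartheta=\vartheta_k$. Compute $\Gamma^-=\Gamma(T_k;\vartheta)$, $\Gamma^+=\Gamma(T_{k+1};\vartheta)$, $\widehat\mu=\Gamma^+-\Gamma^-$ and
$$\lambda_j=C_0(C_1+2)\sqrt{g_jL/(|T_k|\wedge|T_{k+1}|)}.$$
Take $v=H_{2s}\big((\widehat\mu_j\mathbf 1\{|\widehat\mu_j|\ge4\lambda_j\})_{j\le p}\big)$ and $b=v^\top(\Gamma^++\Gamma^-)/2$.

Return
$$\widehat\tau_k\in\arg\min_{\bar t_k\le t\le t_k}\ \sum_{i=\bar t_k+1}^t\big\{(x_i^\top v)(y_i-x_i^\top\vartheta)-b\big\}.$$

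**Step 4 (Coefficients, optional).** Start from $\vartheta_k$. For $l=1,2,\dots$, as long as $t_{k-1}+2^lm\le\bar t_k$, run $\lceil\gamma^{-1}\log4\rceil$ iterations on $(t_{k-1},t_{k-1}+2^lm]$. Call the result $\widehat\theta_k$.

The procedure reports failure if a pilot window extends beyond $n$, or if $t_k-t_{k-1}<10m$ for some $k$.

**Remark 3 (On implementations).** For column $j$, the scan uses sums over consecutive blocks of lengths $g_j,2g_j,4g_j,\dots$, starting at $a$. A shortest block contains one sampled entry, and each longer block is the union of two completed ones. A stretch of $\ell$ rows therefore costs $O(\ell/g_j)$ operations for this column, over all scales together. Columns are grouped by stride, so that at time $t$ only those with $g_j\mid t-a$ are visited. Each residual costs $O(s)$, because pilots are $\bar s$-sparse.

## 3. Theoretical Justifications

Section 3.1 establishes the accuracy and running time of Skimmer. Section 3.2 shows that its cost cannot be reduced substantially.

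### 3.1 Changepoint Detection Accuracy and Running Time

We work under the three conditions of Qian et al. (2025, Section 3.2).

**Condition 1 (Change signals).** For $k=1,\dots,K^*+1$, $\ d_k\ge C_{\mathsf{snr}}\,sL\,(1+\Delta_{k-1}^{-2}+\Delta_k^{-2})$.

**Condition 2 (Regression coefficients).** Each $\theta_k^*$ has at most $s<p$ nonzero entries, and $\|\theta_k^*\|_\infty\le C_\theta$.

**Condition 3 (Covariates and noises).** The pairs $(x_i,\epsilon_i)$ are independent and centered, with $\mathbb E x_i\epsilon_i=0$ and $\mathbb E x_ix_i^\top=\Sigma$, where $0\prec\kappa I\preceq\Sigma\preceq\sigma_x^2I$. The sub-Gaussian norms of $\Sigma^{-1/2}x_i$ and $\epsilon_i$ are at most $C_x$ and $C_\epsilon$.

As in their analysis, we first isolate a deterministic statement. It involves four events.

- $\mathbb G_1$: for every homogeneous $I$ with $|I|\ge m$ and every $\bar s$-sparse $\vartheta$,
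$$\|\Phi_I(\vartheta)-\theta_I\|\le(1-\gamma)\|\vartheta-\theta_I\|+\tfrac\gamma2\sqrt{m/|I|}.$$
- $\mathbb G_2$: for all $t$ and $j$, and every homogeneous $I\subset(t+m,n]$ with $|I|\ge g_jL$,
$$\big|\Gamma_j(I;\vartheta^{[t]})-\{\Sigma(\theta_I-\vartheta^{[t]})\}_j\big|\le C_0(1+\|\theta_I-\vartheta^{[t]}\|)\sqrt{g_jL/|I|}.$$
- $\mathbb G_3$: Proposition 2(i) holds, and Proposition 2(ii) holds for every $\mu^{(k)}$.
- $\mathbb G_4$: for every triple $0\le t<t'<t''\le n$ with gaps at least $10m$, let $v,\vartheta,W$ be what Step 3 constructs when $(t_{k-1},t_k,t_{k+1})=(t,t',t'')$. Then every homogeneous $I\subset W$ satisfies
$$\Big|\sum_{i\in I}(x_i^\top v)(y_i-x_i^\top\vartheta)-|I|\,v^\top\Sigma(\theta_I-\vartheta)\Big|\le C_0\|v\|(1+\|\theta_I-\vartheta\|)\big(\sqrt{|I|L}+L\big).$$

**Lemma 4 (Goodness of sampled scores).** *Suppose that Conditions 1 and 2 hold, with $C_{\mathsf{snr}}$ sufficiently large in terms of $(C_0,C_{\mathsf m},\kappa,\sigma_x)$. On $\mathbb G=\mathbb G_1\cap\dots\cap\mathbb G_4$, Skimmer does not fail, and for some constant $\widetilde C$,*
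$$\widehat K=K^*,\qquad|\widehat\tau_k-\tau_k^*|\le\widetilde CL\Big(1+\frac1{\rho\Delta_k^2}\Big)\quad(k\le K^*),\tag{3}$$
$$\|\widehat\theta_k-\theta_k^*\|\le\widetilde C\sqrt{sL/d_k}\quad(k\le K^*+1).\tag{4}$$

**Theorem 5.** *There are constants $C_0,C_{\mathsf m},C_{\mathsf{snr}},\widetilde C,C$, depending only on $(\kappa,\sigma_x,C_x,C_\epsilon,C_\theta)$, such that the following holds. Under Conditions 1–3, for any sampling ratio $\rho$, with probability at least $1-(p\vee n)^{-3}$:*

*(a) The changepoint estimators satisfy (3).*

*(b) Steps 1–3 fit exactly $K^*+1$ models, each on $m$ observations. Their running time, including these fits and all accesses to the data, is at most*
$$C\big\{np\rho\log(e/\rho)+ns+(K^*+1)\,spL\log(2s)\big\}.$$

*(c) Step 4 takes time at most $Cnp$, and its output satisfies (4).*

Condition 2 gives $\Delta_k^2\le4\sigma_x^2C_\theta^2s$, and always $1/\rho\le s$. Hence (3) implies
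$$\max_k\Delta_k^2|\widehat\tau_k-\tau_k^*|\le CsL$$
for every sampling ratio. Together with (4), this recovers the guarantees in the main theorem of Qian et al. (2025). The number of changepoints may diverge.

The smallest ratio, $\rho=\min(1,48L/s)$, gives running time $\widetilde O(np/s+ns+(K^*+1)sp)$. For example, if $p=n$, $s\asymp\sqrt n$ and $K^*$ is bounded, Skimmer takes time $\widetilde O(n^{3/2})$ on data of size $n^2$. At the other extreme, $\rho=1$ removes $s$ from the localization error.

### 3.2 Lower Bounds on the Number of Entries Read

An algorithm with *budget* $N$ receives all responses for free and reads at most $N$ entries of $X$. It may randomize, choose each entry in the light of everything seen so far, and compute without limit.

Let $\mathcal P_K$ be the class of models with $K^*\le K$ that satisfy Conditions 1 and 2 with $C_\theta=1$, and in which $x_i\sim N(0,\Sigma)$ and $\epsilon_i\sim N(0,\sigma^2)$ are all independent, with $I\preceq\Sigma\preceq2I$ and $1/2\le\sigma^2\le1$. An algorithm *achieves* a property if the property holds with probability at least $0.9$ under every model in $\mathcal P_K$.

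**Theorem 6.** *Fix any $C_{\mathsf{snr}},\widetilde C\ge1$. There are $c,C>0$, depending only on these two constants, such that the following holds whenever $p\ge2s$, $K\ge2$ and $n\ge CKsL$.*

*(a) Achieving $\widehat K=K^*$ requires $N\ge c\,(np/s+Ksp)/L^2$.*

*(b) For $1\le u\le s$, achieving*
$$\widehat K=K^*\quad\text{and}\quad|\widehat\tau_k-\tau_k^*|\le\widetilde CL(1+u\Delta_k^{-2})\ \text{ for all }k\tag{5}$$
*requires, in addition, $N\ge c\,np/(uL^4)$.*

*(c) Achieving (4) requires $N\ge c\,np/L^2$, even if it is known that $K^*=0$.*

The assumption on $n$ only ensures, up to a constant, that Condition 1 leaves room for $K$ changes.

**Corollary 7.** *In the setting of Theorem 6, let $C_{\mathsf{snr}}$ and $\widetilde C$ be sufficiently large, and let $1\le u\le s$ with $us\le p$. The smallest budget $N^*(u)$ with which (5) can be achieved satisfies*
$$cL^{-4}\Big(\frac{np}u+Ksp\Big)\le N^*(u)\le CL^2\Big(\frac{np}u+Ksp\Big).$$
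*The same bounds hold for the smallest running time.*

The lower bound is Theorem 6(a) and (b). For the upper bound, apply Theorem 5 with $\rho=\min\{1,\max(1/u,48L/s)\}$, and abort if the time in Theorem 5(b) is exceeded. This choice satisfies $1/u\le\rho\le48L/u$, and $us\le p$ gives $ns\le np/u$.

**Remark 8 (Tradeoff between running time and accuracy).** The coverage ratio of Reliever affects only the constants in its guarantee, whereas the sampling ratio changes the rates. As long as $np/u$ dominates the cost and $u\Delta_k^{-2}\ge1$, the product of cost and normalized error $\Delta_k^2|\widehat\tau_k-\tau_k^*|$ is $\widetilde O(np)$, and Theorem 6(b) shows that this is the best possible. The term $Ksp$ is the size of one minimal fit per segment. By Theorem 6(a), it must be paid even by methods that fit no model and only count the changes.

## 4. Concluding Remarks

For $s\le\sqrt p$, we have determined the cost of changepoint localization in sparse regression, up to logarithmic factors, at every accuracy level $u\in[1,s]$. Several questions remain. The powers of $L$ in Corollary 7 do not match. When $us>p$, the cost $ns$ of forming residuals can dominate, and we do not claim optimality there. Like the theorem it improves, our result assumes independent observations and known bounds on $s$ and the distributional constants. The constants have not been optimized, and we have not studied numerical performance.

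## Appendix

Appendices A–C prove the upper bounds, and Appendix D proves the lower bounds.

## A. Proof of Proposition 2

If $\rho=1$, all strides equal one. Then (i) is trivial, and (ii) holds because the coordinates with $\mu_j^2<\|\mu\|^2/(4s)$ carry at most half of $\|\mu\|^2$. Assume from now on that $\rho s\ge48L$.

(i) The variables $f_j=\min(1,\rho/U_j)$ are independent, lie in $[0,1]$, and have mean $\rho\log(e/\rho)$. Also $g_j^{-1}\le2f_j$. By Chernoff's bound, $\sum_jf_j$ exceeds twice its mean with probability at most $e^{-p\rho/3}\le e^{-6L}$.

(ii) Normalize $\|\mu\|=1$. The set $A=\{j:\mu_j^2\ge1/(4s)\}$ satisfies $\|\mu_A\|^2\ge1/2$. For $j\in A$, put $\pi_j=4s\rho\mu_j^2$. If $U_j\le\pi_j$, then $g_j\le4s\mu_j^2$, so $j$ is visible.

In particular, every $j\in A$ with $\pi_j\ge1$ is visible. If these coordinates carry squared norm at least $1/4$, we are done. Otherwise the remaining $j\in A$ have $\sum\pi_j\ge s\rho$. By Chernoff's bound, at least $s\rho/2$ of them are visible, except with probability $e^{-s\rho/8}\le e^{-6L}$. Each contributes at least $1/(4s)$, which gives (ii). ∎

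## B. Proof of Lemma 4

### B.1 Pilots and Alarm Times

By $\mathbb G_1$, running $q$ iterations on a homogeneous $I$ with $|I|\ge m$ gives
$$\|\Phi_I^q(\vartheta)-\theta_I\|\le e^{-\gamma q}\|\vartheta-\theta_I\|+\tfrac12\sqrt{m/|I|}.\tag{6}$$
Since $\|\theta_I\|\le C_\theta\sqrt s$, a pilot fitted on a homogeneous window has error at most $1$.

For $1\le k\le K^*$, let $h_k$ be the smallest power of two that is at least $C_hsL(1+\Delta_k^{-2})$. Choose the constant $C_h\ge1$ so that
$$\Delta_k\sqrt{\kappa/(4s)}>C_0(8+\kappa^{-1/2}\Delta_k)\sqrt{L/h_k}.\tag{7}$$
Put $h_0=h_{K^*+1}=0$. For large $C_{\mathsf{snr}}$, Condition 1 gives $\max(m,h_{k-1},h_k)\le d_k/100$ for all $k$. We show by induction that
$$\tau_k^*\le t_k\le\tau_k^*+2h_k.\tag{8}$$

This holds for $k=0$. Suppose it holds for $k-1$. The pilot window of round $k$ then lies in segment $k$, so $\|\vartheta_k-\theta_k^*\|\le1$. For $t\le\tau_k^*$, both blocks in (2) lie in segment $k$. By $\mathbb G_2$, both averages are within $2C_0\sqrt{g_jL/h}$ of the same number, so there is no alarm. If $k=K^*+1$, the scan ends with $\widehat K=K^*$ and $t_k=n$.

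Let $k\le K^*$. The block $(a,a+h_k]$ lies in segment $k$. Take the first $t$ with $h_k\mid t-a$ and $t-h_k\ge\tau_k^*$. Then $t<\tau_k^*+2h_k$, and $(t-h_k,t]$ lies in segment $k+1$. By $\mathbb G_3$ there is some $j\in\mathcal V(\mu^{(k)})$, and $h_k\ge sL\ge g_jL$. Since $\|\theta_{k+1}^*-\vartheta_k\|\le1+\kappa^{-1/2}\Delta_k$, the event $\mathbb G_2$ shows that the left side of (2) is at least
$$|(\Sigma\delta_k)_j|-C_0(4+\kappa^{-1/2}\Delta_k)\sqrt{g_jL/h_k}.$$
By (1) and (7), this exceeds the threshold in (2). An alarm therefore occurs no later than $t$, which proves (8).

It follows from (8) that $t_k-t_{k-1}\ge0.98d_k\ge10m$, so there is no failure. Moreover, $(t_{k-1},\bar t_k]$ lies in segment $k$ and $|T_k|\ge0.4d_k$. For $k\le K^*$, we also have $\bar t_k<\tau_k^*\le t_k<\tau_{k+1}^*$.

### B.2 Localization

Fix $k\le K^*$, and put
$$D^-=v^\top\Sigma(\theta_k^*-\vartheta)-b,\qquad D^+=v^\top\Sigma(\theta_{k+1}^*-\vartheta)-b.$$
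Suppose that $\widehat\tau_k\ne\tau_k^*$, and let $I$ be the homogeneous interval between them. By the definition of $\widehat\tau_k$, the sum over $I$ of the terms in Step 3 is nonpositive if $\widehat\tau_k>\tau_k^*$, and nonnegative otherwise. Hence, whenever $D^-\le-D$ and $D^+\ge D$, the event $\mathbb G_4$ gives
$$D|I|\le C_0\|v\|(1+\|\theta_I-\vartheta\|)\big(\sqrt{|I|L}+L\big).\tag{9}$$

*Case (a).* Here $\|v\|\ge C_1\ge4$, and
$$D^-=v^\top\Sigma(\theta_k^*-\vartheta_k)-\tfrac12v^\top\Sigma v\le\sigma_x^2\|v\|-\tfrac\kappa2\|v\|^2\le-\tfrac\kappa4\|v\|^2.$$
Symmetrically, $D^+\ge\kappa\|v\|^2/4$. Also $1+\|\theta_I-\vartheta\|\le2+\|v\|/2\le\|v\|$. Thus (9) yields $|I|\le CL$.

*Case (b).* Both $\theta_k^*$ and $\theta_{k+1}^*$ are within $C_1+1$ of $\vartheta$. By $\mathbb G_2$, the $j$th entries of $\Gamma^-$ and $\Gamma^+$ are within $\lambda_j$ of those of $\Sigma(\theta_k^*-\vartheta)$ and $\Sigma(\theta_{k+1}^*-\vartheta)$, respectively. We have $v^\top\widehat\mu=\|v\|^2$, and $\lambda_j\le|v_j|/4$ on the support of $v$. Therefore
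$$D^-\le\sum_j|v_j|\lambda_j-\tfrac12\|v\|^2\le-\tfrac14\|v\|^2,$$
and likewise $D^+\ge\|v\|^2/4$.

Next we bound $\|v\|$ from below. Since $|T_k|\wedge|T_{k+1}|\ge0.4C_{\mathsf{snr}}sL\Delta_k^{-2}$, inequality (1) gives $|\mu_j^{(k)}|\ge6\lambda_j$ for every $j\in\mathcal V(\mu^{(k)})$, provided $C_{\mathsf{snr}}$ is large. For these $j$,
$$|\widehat\mu_j|\ge\tfrac23|\mu_j^{(k)}|\ge4\lambda_j.$$
There are at most $2s$ such coordinates, and $v$ keeps the $2s$ largest entries that pass the threshold. By $\mathbb G_3$ and (1),
$$\|v\|^2\ge\tfrac49\cdot\tfrac\rho8\,\kappa\Delta_k^2.$$
Now (9) reads $|I|\,\|v\|\le C(\sqrt{|I|L}+L)$. Hence $|I|\le CL(1+\|v\|^{-2})$, which proves (3).

### B.3 Coefficients

All intervals used in Step 4 are homogeneous. Let $e_l$ be the error after stage $l$, so that $e_0\le1$. By (6), $e_l\le e_{l-1}/4+2^{-l/2}/2$, and induction gives $e_l\le2^{-l/2}$. At the last stage, $2^lm\ge(\bar t_k-t_{k-1})/2\ge0.2d_k$. This proves (4). ∎

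## C. Proof of Theorem 5

### C.1 Certifying $\mathbb G$

We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1): a sum of $q$ independent centered variables with sub-exponential norms at most $B$ exceeds $t$ in absolute value with probability at most $2\exp[-c\min\{t^2/(qB^2),t/B\}]$.

The sub-exponential norm of a product is at most the product of the sub-Gaussian norms. So there is a constant $C_B$ such that, for fixed $v,\vartheta$ and a fixed set $A$ of rows with common coefficient $\theta$,
$$\Big|\sum_{i\in A}(x_i^\top v)(y_i-x_i^\top\vartheta)-|A|v^\top\Sigma(\theta-\vartheta)\Big|\le C_B\|v\|(1+\|\theta-\vartheta\|)\big(\sqrt{|A|L}+L\big)\tag{10}$$
with probability at least $1-e^{-12L}$. Set $C_0=4C_B$.

*The event $\mathbb G_2$.* Fix $(t,j,I)$, and condition on the strides and on the rows in $(t,t+m]$. At least $|I|/(2g_j)$ multiples of $g_j$ lie in $I$. Since $g_jL\le|I|$, inequality (10) with the $j$th unit vector gives the required bound. There are at most $n^3p$ choices of $(t,j,I)$, so $\mathbb P(\mathbb G_2^c)\le e^{-8L}$.

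*The event $\mathbb G_4$.* For a fixed triple, $(v,\vartheta)$ depends only on the strides and on rows outside $W$. Condition on these and apply (10). A union bound over at most $n^5$ triples and intervals gives $\mathbb P(\mathbb G_4^c)\le e^{-7L}$.

*The event $\mathbb G_3$.* Proposition 2 gives $\mathbb P(\mathbb G_3^c)\le(K^*+1)e^{-6L}\le e^{-5L}$.

*The event $\mathbb G_1$.* Let $\widehat\Sigma_I=|I|^{-1}\sum_{i\in I}x_ix_i^\top$. For a set $T$ of at most $3\bar s$ columns, Bernstein's inequality on a $1/4$-net of the unit sphere gives
$$\mathbb P\big(\|(\widehat\Sigma_I-\Sigma)_{TT}\|>\kappa/2\big)\le2\cdot9^{3\bar s}e^{-c|I|}.$$
Also apply (10) with $\vartheta=\theta_I$ and the unit vectors. For large $C_{\mathsf m}$, a union bound shows that, with probability at least $1-e^{-6L}$,
$$\|(I_p-\sigma_x^{-2}\widehat\Sigma_I)_{TT}\|\le1-2\gamma,\qquad\Big\||I|^{-1}\sum_{i\in I}x_i\epsilon_i\Big\|_\infty\le C\sqrt{L/|I|}$$
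for all such $T$ and all homogeneous $I$ with $|I|\ge m$.

On this event, write $\Phi_I(\vartheta)=H_{\bar s}(z)$. Let $F$ be the set of retained coordinates, $S$ the support of $\theta_I$, and $T=F\cup S\cup\operatorname{supp}\vartheta$. Then
$$\|(z-\theta_I)_T\|\le(1-2\gamma)\|\vartheta-\theta_I\|+C\sqrt{sL/|I|}.$$
Furthermore, $H_{\bar s}(z)-\theta_I=(z-\theta_I)_{F\cup S}-z_{S\setminus F}$. If $S\setminus F$ is nonempty, then $|F\setminus S|\ge\bar s-s$, and every entry of $z$ on $F\setminus S$ dominates every entry on $S\setminus F$. Hence
$$\|z_{S\setminus F}\|^2\le\frac s{\bar s-s}\|z_{F\setminus S}\|^2\le\gamma^2\|(z-\theta_I)_T\|^2.$$
Thus $\|\Phi_I(\vartheta)-\theta_I\|\le(1+\gamma)\|(z-\theta_I)_T\|$. Since $(1+\gamma)(1-2\gamma)\le1-\gamma$, the event $\mathbb G_1$ holds when $C_{\mathsf m}$ is large.

### C.2 Final Result

Altogether $\mathbb P(\mathbb G^c)\le4e^{-5L}\le e^{-3L}$. On $\mathbb G$, Lemma 4 gives (3) and (4), and the scan has $K^*+1$ rounds.

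Each pilot costs $O(mp\log(2s))$. By Remark 3, the rest of Steps 1 and 2 costs
$$O\Big(n\sum_jg_j^{-1}+ns+(K^*+1)p\Big).$$
Step 3 obeys the same bound, because it uses each $T_k$ at most twice and its vectors $v,\vartheta$ are $O(s)$-sparse. Proposition 2(i) now gives (b). The interval lengths in Step 4 grow geometrically, so that step costs $O(d_kp)$ on segment $k$. This gives (c). ∎

## D. Proof of Theorem 6

A *transcript* consists of the responses and the entries revealed. Each argument below bounds a performance measure averaged over a prior. We may therefore fix the internal randomness of the algorithm, and we assume that no entry is read twice.

The position of each read is then determined by earlier values. Consequently, the density of a transcript is the joint density of the revealed variables, computed as if their positions had been fixed in advance. The same is true of the conditional law of the unrevealed variables. We repeatedly use Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$.

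### D.1 A Model with Conditionally Independent Columns

Put $C_\alpha=\max(4C_{\mathsf{snr}},40\widetilde C^2)$, $\alpha=C_\alpha sL/n$ and $a^2=\alpha/s$. By the assumption on $n$, we may take $\alpha\le1/2$. Let $S$ be a uniform $s$-subset of $\{1,\dots,p\}$. Set $w_j=a\omega_j\mathbf 1\{j\in S\}$, where the $\omega_j$ are independent uniform signs. For a sign sequence $(\xi_i)$, generate independent rows by
$$y_i\sim N(0,1),\qquad x_i\mid y_i\sim N(\xi_iy_iw,\ I_p).$$

Given $w$, the $x_i$ are i.i.d. $N(0,I_p+ww^\top)$. The regression coefficient at time $i$ is $\xi_iw/(1+\alpha)$, and the noise is independent of $x_i$ with variance $1/(1+\alpha)$. A change of sign in $\xi$ has size $\Delta^2=4\alpha/(1+\alpha)\ge2\alpha$, and
$$C_{\mathsf{snr}}sL\{1+1/(2\alpha)\}\le n/4.$$
So the model belongs to $\mathcal P_K$ if $\xi$ is constant, or if it changes once, at a time in $[n/4,3n/4]$. Write $Y=\max_iy_i^2$, and note that $\mathbb EY\le CL$.

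Now fix $y$, an interval $W$ (possibly empty), and the signs $\xi_i$ for $i\notin W$. Reveal the rows in $W$ at the start, free of charge. Let $P_S^\pm$ be the law of the transcript given $y$ and $S$, averaged over $\omega$, when $\xi_i=\pm1$ throughout $W$. Define
$$A_j=a\sum\xi_iy_ix_{ij},\qquad V_j=a^2\sum y_i^2,\qquad B_j=a\sum_{i\in W}y_ix_{ij},\qquad\beta^2=a^2\sum_{i\in W}y_i^2,$$
where the first two sums run over the rows $i\notin W$ in which column $j$ is read. Then $\sum_jV_j\le a^2YN$. For a set $S$ of any size, the density of $P_S^\pm$ relative to the model with $w=0$ is
$$\prod_{j\in S}\cosh(A_j\pm B_j)\,e^{-(V_j+\beta^2)/2}.\tag{11}$$

The next lemma says that a small budget reveals little about the sign of a typical active column.

**Lemma 9.** *Let $B_1^0,\dots,B_p^0$ be i.i.d. $N(0,\beta^2)$, and let $\mathbb E_S$ average over $S$. For every function $\psi\ge0$,*
$$\mathbb E_S\sum_{j\in S}E_S^+\big[\psi(B_j)(1\wedge A_j^2)\big]\le\frac{6\alpha YN}p\ \mathbb E\max_{j\le p}\psi(B_j^0)e^{|B_j^0|}.$$

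*Proof.* Fix $j\in S$, and put $S'=S\setminus\{j\}$ and $M=\cosh(A_j)e^{-V_j/2}$. By (11), $dP_S^+/dP_{S'}^+\le e^{|B_j|}M$.

Under $P_{S'}^+$, column $j$ is pure noise. Let $E'$ denote expectation under this law given the rows in $W$. The usual martingales give $E'M=1$ and $E'A_j^2=E'V_j$. Since $\cosh\ge1$, also $E'(M-1-\log M)\le E'V_j/2$.

The inequality $M\ge2\log M$ can be written as $M\le2(M-1-\log M)+2$. Therefore
$$E'[M(1\wedge A_j^2)]\le2E'(M-1-\log M)+2E'A_j^2\le3E'V_j.$$
So the $j$th term is at most $3E_{S'}^+[\psi(B_j)e^{|B_j|}V_j]$. For any function $f$,
$$\mathbb E_S\sum_{j\in S}f(S\setminus\{j\},j)=\frac s{p-s+1}\,\mathbb E_{S'}\sum_{j\notin S'}f(S',j),$$
where $S'$ is a uniform $(s-1)$-subset. Under $P_{S'}^+$, the $B_j$ with $j\notin S'$ are i.i.d. $N(0,\beta^2)$. The claim follows from $\sum_jV_j\le a^2YN$ and $p-s+1\ge p/2$. ∎

### D.2 The Terms $np/s$, $np/u$ and $np$

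*First term of part (a).* Take $W=\varnothing$, and let $Q$ be the law of the transcript when $w=0$. For any $w$ and $\xi$, the chain rule gives
$$\mathrm{KL}(Q\,\|\,P_{w,\xi})=\tfrac12E_Q\sum_{j\in S}V_j.$$
Its average over $S$ is at most $\alpha N\,\mathbb EY/(2p)\le CsL^2N/(np)$.

Suppose this is at most $1/50$. Then the mixture with constant $\xi$ and the mixture with a change at $\lfloor n/2\rfloor$ are both within total variation $0.1$ of $Q$. But achieving $\widehat K=K^*$ requires their distance to be at least $0.8$. Hence
$$N\ge c\,np/(sL^2).\tag{12}$$

*Part (b).* If $u>s/(100\widetilde CL^2)$, the claim follows from (12). Assume otherwise. Let $\ell=\lceil4\widetilde CLu/\alpha\rceil\le5\widetilde CLu/\alpha\le n/4$, and take $W=(\lfloor n/2\rfloor,\lfloor n/2\rfloor+\ell]$. Set $\xi_i=1$ before $W$ and $\xi_i=-1$ after it.

The changepoints under $P_S^+$ and $P_S^-$ are $\ell$ apart, which is more than twice the tolerance in (5). So an algorithm achieving (5) forces $\mathrm{TV}(P_S^+,P_S^-)$, averaged over $y$ and $S$, to be at least $0.8$.

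By (11), $\log(dP_S^+/dP_S^-)=\sum_{j\in S}D_j$, where
$$D_j=\log\cosh(A_j+B_j)-\log\cosh(A_j-B_j).$$
Both $\log\cosh$ and its derivative are $1$-Lipschitz, and $D_j=0$ when $A_j=0$. Thus $|D_j|\le2|B_j|(1\wedge|A_j|)$. Reversing the sign of $B_j$ in one factor of (11) gives another transcript density, so $E_S^+e^{-D_j}=1$. It follows that
$$E_S^+D_j=E_S^+(e^{-D_j}-1+D_j)\le\tfrac12E_S^+\big[D_j^2e^{|D_j|}\big]\le2E_S^+\big[B_j^2e^{2|B_j|}(1\wedge A_j^2)\big].$$

By Markov's inequality, with probability at least $0.9$ the responses satisfy $Y\le CL$ and $\beta^2\le100\widetilde CLu/s\le1/L$. For such $y$, the Gaussian tail bound for $B^*=\max_j|B_j^0|$ gives $\mathbb E(B^*)^4\le C\beta^4L^2$ and $\mathbb Ee^{6B^*}\le C$. Lemma 9 and the Cauchy–Schwarz inequality yield
$$\mathbb E_S\,\mathrm{KL}(P_S^+\|P_S^-)\le C\,\frac{\alpha LN}p\,\beta^2L\le C\,\frac{uL^4N}{np}.$$
If the right side were at most $1/50$, the average total variation would be at most $0.2$. This proves (b).

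*Part (c).* Take $\xi\equiv1$ and $W=\varnothing$. Let $\widehat\omega_j\in\{-1,1\}$ be the sign of the $j$th estimated coefficient. Each wrong sign on $S$ contributes at least $a^2/4=C_\alpha L/(4n)$ to the squared error. So (4) allows at most $s/10$ wrong signs, and an algorithm achieving (4) has an expected fraction of at most $0.2$ wrong signs.

Given $S$ and the transcript, $\omega_j$ has mean $\tanh A_j$. Lemma 9 with $\psi\equiv1$ gives
$$0.6\le\frac1s\,\mathbb E\sum_{j\in S}\widehat\omega_j\omega_j\le\Big\{\frac1s\,\mathbb E\sum_{j\in S}(1\wedge A_j^2)\Big\}^{1/2}\le\Big(\frac{CL^2N}{np}\Big)^{1/2}.$$
This proves (c).

### D.3 The Term $Ksp$

Let $C_s$ be a large constant. If $s<C_sL$, then $n\ge CKsL$ implies $np/s\ge cKsp$, and (12) completes part (a). Assume from now on that $s\ge C_sL$.

Put $s_0=\lfloor s/2\rfloor$, $d=\lceil3C_{\mathsf{snr}}sL\rceil$ and $\nu=1/(8L)$. A *block* has $2d$ rows, with $\Sigma=I_p$ and standard normal noise. Let $Z$ be the matrix formed by its first $s_0$ columns. Draw $\phi\sim N(0,\nu I_{s_0})$, a uniform $s_0$-subset $S$ of the other columns, and a uniform element $J\in S$. With $S'=S\setminus\{J\}$, the responses are
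$$y_i=(Z\phi)_i+\sum_{j\in S'}x_{ij}+\eta_i+\epsilon_i,\qquad\eta_i=\xi_ix_{iJ}.\tag{13}$$
Under $P^+$, all $\xi_i$ equal $1$. Under $P^-$, they switch to $-1$ after row $d$.

The unread entries in $S'$ hide the effect of column $J$ in sparsely read rows. The unknown $\phi$ hides it in the few rows that are read densely.

**Lemma 10.** *There is $c>0$ such that every test reading at most $N_0\le csp/L^2$ entries of a block satisfies $P^+(\mathrm{accept})-P^-(\mathrm{accept})\le1/2$.*

*Proof.* Let $R=\lfloor s_0/(64L)\rfloor$, so that $R\ge c's/L$ for some $c'>0$. For a standard Gaussian $q\times q'$ matrix with $q\le q'$, each of the bounds $\sigma_{\min}\ge\sqrt{q'}-\sqrt q-t$ and $\sigma_{\max}\le\sqrt{q'}+\sqrt q+t$ fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). A union bound over at most $n^R$ sets of rows shows that, except with probability $e^{-d}+e^{-s_0/64}\le0.1$,
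$$\|Z\|\le3\sqrt{2d},\qquad\|Z^\top z\|\ge\tfrac12\sqrt{s_0}\,\|z\|\ \text{ for all $R$-sparse }z.\tag{14}$$
Fix such a $Z$ and reveal it for free.

Call a row *exposed* once at least $s_0/2$ of its entries in $S'$ have been read. For the analysis, stop the test as soon as $R$ rows are exposed, and let $\mathcal E$ be the event that this happens. Let $Q$ be the model (13) in which $\eta$ is replaced by an independent standard normal vector. Given $S'$, the stopped transcript under $Q$ is independent of $J$.

*Step 1: the posterior of $\eta$.* Fix $S'$. At any time up to the stop, let $q_i$ be the number of unread entries of row $i$ in $S'$, and let $r_i$ be $y_i$ minus the sum of the read ones. Under $Q$, the conditional law of $\eta$ is $N(\widehat\eta,I-G)$, where
$$G=\{\nu ZZ^\top+\operatorname{diag}(2+q_i)\}^{-1},\qquad\widehat\eta=Gr.$$
Let $F$ be the set of exposed rows, so $|F|\le R$. Rows outside $F$ have $2+q_i\ge s_0/2$. Hence, for every $z$,
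$$z^\top G^{-1}z\ge\nu\|Z^\top z\|^2+\tfrac12s_0\|z_{F^c}\|^2.$$
By (14), $\frac12\sqrt{s_0}\|z_F\|\le\|Z^\top z\|+3\sqrt{2d}\|z_{F^c}\|$. Therefore
$$\|z\|^2\le\frac8{s_0}\|Z^\top z\|^2+\Big(1+\frac{144d}{s_0}\Big)\|z_{F^c}\|^2\le\frac{CL}s\,z^\top G^{-1}z.$$
Since also $G\preceq I/2$, we obtain $\|G\|\le\lambda:=\min(1/2,CL/s)$.

*Step 2: the stopped transcript is nearly uninformative.* Fix $J$ as well. Let $T_J$ be the set of rows in which column $J$ has been read, and put $\zeta=(\xi_ix_{iJ})_{i\in T_J}$.

For fixed read positions, the joint law of $\eta$ and the observations outside column $J$ is the same under $Q$ and $P^\pm$. Given these observations, $\zeta$ is $N(0,I)$ under $Q$ and $N(\widehat\eta_{T_J},I-G_{T_JT_J})$ under $P^\pm$. We have $\det(I-G_{T_JT_J})\le1$ and $(I-G_{T_JT_J})^{-1}\preceq(1+2\lambda)I$. Hence
$$\log\frac{dQ}{dP^\pm}\le\lambda\|\zeta\|^2-(1+2\lambda)\,\zeta^\top\widehat\eta_{T_J}+\|\widehat\eta_{T_J}\|^2.\tag{15}$$

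We take expectations under $Q$. A read of column $J$ gives a fresh standard normal variable and leaves $\widehat\eta$ unchanged. Any other read changes $\widehat\eta$ by a martingale increment and leaves $\zeta$ unchanged. So $E_Q\|\zeta\|^2=E_Q|T_J|$ and $E_Q[\zeta^\top\widehat\eta_{T_J}]=0$.

Each $\widehat\eta_i$ equals zero before $y$ is revealed. It has conditionally Gaussian increments whose conditional variances add up to $G_{ii}\le\lambda$. Hence $E_Qe^{t\widehat\eta_i}\le e^{\lambda t^2/2}$ for all $t$, and $E_Q\max_i\widehat\eta_i^2\le C\lambda L$.

Under $Q$, neither the transcript nor $\widehat\eta$ depends on $J$. Given $S'$, the index $J$ is uniform on at least $p/2$ columns, and $\sum_J|T_J|\le N_0$. Averaging (15) over $J$ gives
$$\mathbb E_J\,\mathrm{KL}(Q\|P^\pm)\le\frac{2N_0}p\,E_Q\big(\lambda+\max_i\widehat\eta_i^2\big)\le\frac{CL^2N_0}{sp}.$$
For small $c$, the joint law of $(S',J)$ and the stopped transcript under either $P^+$ or $P^-$ is therefore within total variation $0.01$ of its law under $Q$.

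*Step 3: stopping is unlikely.* Let $\mathcal H$ be the event that column $J$ is read at least $R/4$ times in the stopped transcript. At most $4N_0/R$ columns are read that often. Thus $Q(\mathcal H)\le8N_0/(Rp)\le0.01$ for small $c$, and $P^+(\mathcal H)\le0.02$.

Under $P^+$, the data depend on $(S',J)$ only through $S$. So $J$ is uniform on $S$ given $S$ and the full transcript. Let $\varsigma$ be the first time at which $R$ rows each have at least $s_0/2$ read entries in $S$. This time is determined by $S$ and the full transcript. On $\mathcal E$, it is finite and no later than the stop.

If $\varsigma$ is finite, at least half of an $R\times s_0$ submatrix has been read by time $\varsigma$. At least a third of the columns in $S$ have then been read $R/4$ times or more. Hence $P^+(\mathcal H)\ge P^+(\varsigma<\infty)/3\ge P^+(\mathcal E)/3$, and $P^+(\mathcal E)\le0.06$.

Off $\mathcal E$, the stopped transcript is the full one. Adding the probability that (14) fails, we conclude that
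$$P^+(\mathrm{accept})-P^-(\mathrm{accept})\le0.06+0.02+0.1<1/2.\qquad∎$$

To finish the proof of part (a), concatenate $K-1$ independent blocks, and give the remaining rows the coefficient zero. At least $d$ rows remain, by the assumption on $n$.

We check that these models lie in $\mathcal P_K$ with high prior probability. Each entry of each $\phi$ exceeds $1$ in magnitude with probability at most $2e^{-4L}$. Also $\mathbb P(\chi^2_{s_0}\le s_0/2)\le e^{-s_0/16}$ and $\nu s_0/2\ge1$. So, for large $C_s$ and $C$, with prior probability at least $0.99$ all coefficients are bounded by $1$ and every block ends with a change of size at least $1$. On this event the model belongs to $\mathcal P_K$ in both of the following cases:

- every block follows $P^+$, so that $K^*=K-1$;
- exactly one block follows $P^-$, so that $K^*=K$.

Suppose that an algorithm with budget $N$ achieves $\widehat K=K^*$. In the first case, some block receives at most $N/(K-1)$ reads in expectation. Build a test for that block by simulating all other rows. The test rejects if more than $N_0=100N/(K-1)$ entries of the block are requested. Otherwise it accepts exactly when $\widehat K=K-1$.

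By Markov's inequality, $P^+(\mathrm{accept})\ge0.9-0.01-0.01$, whereas $P^-(\mathrm{accept})\le0.1+0.01$. Lemma 10 forces $N_0>csp/L^2$, so $N\ge c'Ksp/L^2$. Together with (12), this proves part (a). ∎
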